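# A Dichotomy for Fault-Tolerant Sparsification of Weighted Graphs under Correlated Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A fault-tolerant (*FT*) sparsifier is computed once and remains a sparsifier after failures. We ask which patterns of correlated failure allow this for weighted undirected graphs. A failure model is any family of sets of edge types, and types may be assigned to edges arbitrarily. We show that the answer depends on one parameter of the model, its chain length $\ell$. If $\ell$ is finite, every $n$-vertex graph has an FT $(1\pm\epsilon)$-spectral sparsifier with $2^{O(\ell)}n\log^4 n/\epsilon^2$ edges. If $\ell$ is infinite and $\epsilon\le1/8$, some graphs, with weights of exponential range, need $\Omega(n^2)$ edges even for cuts. The exponential dependence on $\ell$ is necessary for some models. When each edge depends on at most $k$ shared resources and any $f$ resources may fail, we remove the logarithms: for fixed $k$ and $\epsilon\le 1/8$, the optimal size is $\Theta(\min\{n^2,f^kn/\epsilon^2\})$.

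## 1. Introduction

Many estimators on a graph $G$ access it only through its Laplacian $L_G$. Given observations $y$ on the vertices, Laplacian-regularized estimation computes

$$\hat\beta=\arg\min_{\beta\in\mathbb R^n}\ \|y-\beta\|^2+\lambda\beta^TL_G\beta. \tag{1}$$

On a dense graph, it is cheaper to solve (1) on a spectral sparsifier (Sadhanala et al., 2016).

Zhu et al. (2019) introduced FT sparsifiers to carry this saving over to changing graphs. One reweighted subgraph $H$ is built in advance, so that $H-F$ approximates $G-F$ for every set $F$ of at most $f$ edges or vertices. An update then only switches edges of $H$ off or on.

Counting failed edges is often a poor description of how a graph changes. A broken cable takes down every link routed through it. Withdrawing a data source removes every similarity derived from it. One event can delete most of the graph, and the sets deleted by different events can overlap in complicated ways. This raises a basic question: *for which families of changes can one precomputed sparse subgraph serve throughout?*

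We give each edge a *type* and let a *scenario* be a set of types that fail together. A *failure model* is any family of scenarios. Its *chain length* $\ell$ is the length of the longest sequence of types in which each type survives some scenario that kills all earlier ones. Here are some examples.

- **Color faults.** Any $f$ types fail. Then $\ell=f+1$.
- **Shared risks.** A type is a list of at most $k$ resources. Any $f$ resources fail, killing every list they meet. Then $\ell=\binom{f+k}{k}$ (Frankl, 1982).
- **Small overlaps.** Any two scenarios share at most $s$ types, although a type may lie in any number of scenarios. Then $\ell\le s+2$. For instance, types are locations in the plane and a scenario destroys a line.
- **Algebraic failures.** Scenarios are zero sets of functions from a $d$-dimensional linear space. Then $\ell\le d$.
- **Thresholds.** Types are real numbers, and everything below a threshold fails. Then $\ell=\infty$.

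**Our Contribution.** We classify failure models by their worst-case sparsifier size, taken over all weighted graphs and all assignments of types. The lower bounds below assume $\epsilon\le1/8$.

1. Finite chain length gives sparsifiers with $2^{O(\ell)}n\log^4n/\epsilon^2$ edges (Theorem 1). Every model needs $\Omega(\min\{n^2,\ell n/\epsilon^2\})$ edges (Theorem 5). For a fixed model and accuracy, the optimal size is therefore either nearly linear or quadratic.
2. Some models need $2^{\Omega(\ell)}n$ edges, even on unweighted graphs (Theorem 6). At constant accuracy, a bound on chain length thus guarantees size $n^{1+o(1)}$ exactly when that bound is $o(\log n)$.
3. For shared risks we construct, in randomized polynomial time, sparsifiers with $O(\sqrt{\min\{f,k\}}\binom{f+k}{k}n/\epsilon^2)$ edges (Theorem 3). Below the trivial bound $n^2$, this is optimal up to the square root, and so optimal whenever $k$ or $f$ is fixed.

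The main step toward the first result is that every model of finite chain length admits FT spanners of linear size and polylogarithmic stretch. The third result uses a different idea: one matrix of small trace dominates the gradient spaces of all the damaged graphs.

## 2. Background

**Graph Sparsification.** Without failures, sampling by effective resistance gives $O(n\log n/\epsilon^2)$ edges (Spielman & Srivastava, 2011). The optimal size is $\Theta(n/\epsilon^2)$ (Batson et al., 2012; Andoni et al., 2016). Koutis & Xu (2016) bound resistances using edge-disjoint spanners. Zhu et al. (2019) adapt that route to faults, and we follow it in Section 3.1. Their concentration argument treats one fault set at a time, a guarantee that Oko et al. (2023) call weak fault tolerance. Our guarantees hold for all scenarios at once, and we do not rely on their bounds.

**Fault-Tolerant Subgraphs.** The greedy FT spanner was analyzed for individual faults by Bodwin et al. (2018) and Bodwin & Patel (2019), and for color faults by Petruschka et al. (2024). Random sampling of surviving vertices was used by Dinitz & Krauthgamer (2011), and we borrow it in Section 3.2. Bodwin et al. (2024) study fault sets of bounded degree. That restriction refers to the endpoints of edges, so it falls outside our classification.

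**Sparsification of Sums.** Chain length comes from constraint satisfaction (see Bessiere et al., 2020). Brakensiek & Guruswami (2025) showed that it determines, up to logarithms, how many weighted items are needed to preserve the total weight of every set in a family. This is the closest predecessor of our classification. In our language it is the case of a single cut. Applying it to all cuts requires a bound on the chain length of the combined family of cuts and scenarios, and Theorem 6 shows that this can be much larger than $\ell n$. For shared risks, the case of a single sum corresponds to the representative weight functions of Lokshtanov et al. (2021). Robust and fault-tolerant coresets are studied by In et al. (2025) and Prabhu et al. (2026).

**Notation and Definition.** A graph $G(V,E,W)$ is simple and undirected, with $n\ge2$ vertices, $m$ edges and arbitrary positive weights. With $b_e$ the signed incidence vector of $e$, we have $L_G=\sum_eW(e)b_eb_e^T$. The effective resistance between the endpoints of $e$ is $R_G(e)$, and $b_eb_e^T\preceq R_G(e)L_G$. Logarithms written $\log$ have base 2.

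**Definition 1.** *A **failure model** $\mathcal M$ consists of a set of types and a family of subsets of it, called scenarios. Both may be infinite. A **chain** of length $r$ consists of types $t_1,\dots,t_r$ and scenarios $F_1,\dots,F_r$ with*

$$t_i\notin F_i\ \text{ for all } i,\qquad t_j\in F_i\ \text{ for all } j<i.$$

*The **chain length** $\ell$ is the supremum of the lengths of chains.*

In a *typed graph* each edge has a type, and types may repeat. A scenario $F$ *kills* the edges whose types it contains. The other edges *survive* and form $G-F$. In the theorems we assume $\ell\ge1$, since otherwise no edge ever survives.

## 3. FT Spectral Sparsifiers

We treat arbitrary models in Section 3.1 and shared risks in Section 3.2.

**Definition 2.** *A reweighted subgraph $H$ of a typed graph $G$, with inherited types, is an **$\mathcal M$-FT $(1\pm\epsilon)$-spectral sparsifier** if every scenario $F$ satisfies*

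$$(1-\epsilon)L_{G-F}\preceq L_{H-F}\preceq(1+\epsilon)L_{G-F}. \tag{2}$$

### 3.1. Algorithm for Arbitrary Failure Models

**Theorem 1.** *Let $\mathcal M$ have finite chain length $\ell$, and let $\epsilon\in(0,1)$. Every typed graph has an $\mathcal M$-FT $(1\pm\epsilon)$-spectral sparsifier with $O(\ell^39^\ell n\log^4n/\epsilon^2)$ edges. Given the list of distinct edge sets killed by scenarios, it can be constructed in randomized polynomial time. That list has at most $n^{2\ell}$ members.*

The algorithm partitions the edges into greedy FT spanners. An edge in a late part has many short detours in every scenario that it survives, so it can be sampled with small probability. Put

$$h=\lceil\log\log(2n)\rceil,\qquad \alpha=3^h=O(\log^{1.59}n),\qquad \kappa=18\,\ell\ln n/\epsilon^2 .$$

**Algorithm 1** *Greedy*

```
Require: an edge set E'
  J ← ∅
  for each e in E', in non-increasing order of weight do
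    if e survives some scenario F for which J − F has no path
       of at most α edges between the endpoints of e
    then add e to J
  return J
```

**Algorithm 2** *Sparsify*

```
Require: a typed graph G
  Discard the edges that survive no scenario
  for i = 1, 2, ... until no edge remains do
    J_i ← Greedy(remaining edges); remove J_i
  Keep each e in J_i independently with probability
    p_e = min{1, κα/i}, giving it weight W(e)/p_e
```

The main task is to bound the output of Algorithm 1. A path survives only if all of its edges do, so we first extend chains from types to sets of types. The proof is a branching argument in the style of Monien (1985).

**Lemma 1.** *Let the chain length be at most $\ell$. Let $T_1,\dots,T_r$ be nonempty sets of at most $k$ types. Suppose scenarios $F_1,\dots,F_r$ satisfy $T_i\cap F_i=\emptyset$ for all $i$, and $T_j\cap F_i\ne\emptyset$ for all $j<i$. Then $r\le\sum_{a=0}^{\ell-1}k^a$.*

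*Proof.* We use induction on $\ell$. If $\ell=0$, every scenario contains every type, so $r=0$.

Let $\ell,r\ge1$. For $t\in T_1$, let $\mathcal M_t$ consist of the scenarios that contain $t$. Any chain of $\mathcal M_t$ can be lengthened in $\mathcal M$ by placing $(t,F_1)$ first. Hence $\mathcal M_t$ has chain length at most $\ell-1$. By induction, at most $\sum_{a=0}^{\ell-2}k^a$ indices $i$ have $F_i\in\mathcal M_t$. Every $i\ge2$ is counted for some $t\in T_1$, so $r\le1+k\sum_{a=0}^{\ell-2}k^a$. □

We now prove the key lemma. It uses a hierarchy of random vertex sets that shrink doubly exponentially, as in Thorup & Zwick (2006). There is no clustering common to all scenarios. Instead, each edge grows its own walk to the next level, inside its own scenario. By Lemma 1, longer walks cost only a singly exponential factor, which the hierarchy absorbs.

**Lemma 2.** *Algorithm 1 returns at most $2\ell^29^\ell n$ edges.*

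*Proof.* Order the output $J$ by time of insertion. For $e\in J$, let $F_e$ be a scenario that caused its insertion. Then $e$ survives $F_e$, and

> (∗) the endpoints of $e$ are not joined by a walk of at most $\alpha$ edges of $J$ that all precede $e$ and survive $F_e$.

**The hierarchy.** Let

$$B=2\cdot9^{\ell-1},\qquad \nu_j=B^{-j}\,2^{1-2^j},\qquad \pi_j=\nu_{j+1}/\nu_j=2^{-2^j}/B.$$

Set $V_0=V$. Form $V_{j+1}$ by keeping each vertex of $V_j$ independently with probability $\pi_j$. Thus $\mathbb E|V_j|=\nu_jn$.

We construct sets $J=E_0\supseteq E_1\supseteq\dots\supseteq E_h$. At level $j$, each $e\in E_j$ has a walk $P_e$ in $J$ such that:

1. $P_e$ has at most $3^j$ edges, and both of its ends lie in $V_j$;
2. $P_e$ uses $e$ exactly once, and its other edges precede $e$;
3. every edge of $P_e$ survives $F_e$.

At level 0 take $P_e=e$. The objects at level $j$ will depend only on $V_0,\dots,V_j$.

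**Two facts about a level.** Fix $j<h$ and put $q_j=\ell\,3^{j(\ell-1)}$. For $g,e\in E_j$, say that $g$ *helps* $e$ if $g$ precedes $e$ and all edges of $P_g$ survive $F_e$. In that case all edges of $P_g$ precede $e$, by property 2.

*(a) A subset of $E_j$ in which no edge helps another has at most $q_j$ members.* List its members in order. The type sets of their walks, together with their scenarios, satisfy the hypothesis of Lemma 1 with $k=3^j$.

*(b) The two ends of each walk are distinct, and at most $q_j$ members of $E_j$ have walks with any given pair of ends.* If $P_e$ were closed, removing $e$ from it would contradict (∗). Suppose $g$ helps $e$ and their walks have the same ends. Then $P_g$ and the two pieces of $P_e-e$ form a walk between the endpoints of $e$. It has fewer than $2\cdot3^j\le\alpha$ edges, again contradicting (∗). So (a) applies to the edges whose walks share a pair of ends.

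**Passing to the next level.** For an end $x$ of $P_e$, define

$$N(e,x)=\{z\in V_j:\ \text{some } g \text{ that helps } e \text{ has a walk with ends } x,z\}.$$

Put $e$ in $E_{j+1}$ if $N(e,x)$ meets $V_{j+1}$ for both ends $x$ of $P_e$. Extend $P_e$ at each end by the level-$j$ walk of one such helper, chosen by a fixed rule. Properties 1–3 then hold at level $j+1$.

**Counting the lost edges.** Condition on level $j$ and fix $x\in V_j$. For $i\ge1$, let $Z_i$ be the set of $e\in E_j$ such that $P_e$ has an end at $x$ and $|N(e,x)|<i$.

By (b), each member of $Z_i$ is helped by at most $(i-1)q_j$ members of $Z_i$, all of which precede it. Color $Z_i$ greedily in order, giving each edge a color different from those of its helpers. This uses at most $(i-1)q_j+1\le iq_j$ colors. Each color class has at most $q_j$ members by (a). Therefore $|Z_i|\le iq_j^2$.

The set $N(e,x)$ misses $V_{j+1}$ with probability $(1-\pi_j)^{|N(e,x)|}$. Summing over the edges whose walks end at $x$ gives

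$$\sum_e(1-\pi_j)^{|N(e,x)|}=\sum_{i\ge1}\pi_j(1-\pi_j)^{i-1}|Z_i|\le\frac{q_j^2}{\pi_j}.$$

We have $q_j^2=\ell^2(B/2)^j$ and $\nu_j/\pi_j=2B^{1-j}$. Summing over $x$ and taking expectations,

$$\mathbb E|E_j\setminus E_{j+1}|\le\nu_jn\,q_j^2/\pi_j=2\ell^2Bn\,2^{-j}.$$

Hence $\mathbb E|J\setminus E_h|\le4\ell^2Bn$.

Finally, $h\ge1$, $B\ge2$ and $2^{2^h}\ge2n$, so $\Pr[V_h\neq\emptyset]\le\nu_hn\le1/2$. If $V_h$ is empty then so is $E_h$, which gives $\mathbb E|J\setminus E_h|\ge|J|/2$. Thus $|J|\le8\ell^2Bn\le2\ell^29^\ell n$. □

Chain length also limits the number of damaged graphs.

**Lemma 3.** *At most $(m+1)^\ell\le n^{2\ell}$ distinct edge sets are killed by scenarios.*

*Proof.* Let $D$ be the set of edges killed by some scenario. Start with $X=\emptyset$. While some scenario kills all of $X$ but spares an edge of $D$, add that edge to $X$. The additions form a chain, so the process stops with $|X|\le\ell$. At that point $X\subseteq D$, and every scenario that kills $X$ kills $D$. If two sets $D,D'$ produce the same $X$, each therefore contains the other. □

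We use the following form of the matrix Chernoff bound.

**Theorem 2** (Tropp, 2012). *Let $Y_1,\dots,Y_N$ be independent random positive semidefinite $n\times n$ matrices, and let $Z=\sum_i\mathbb EY_i$. Suppose $Y_i\preceq Z/\kappa$ always. For $\epsilon\in(0,1)$, we have $(1-\epsilon)Z\preceq\sum_iY_i\preceq(1+\epsilon)Z$ with probability at least $1-2n\exp(-\kappa\epsilon^2/3)$.*

*Proof of Theorem 1.* Each call to Algorithm 1 takes the first edge it examines, so Algorithm 2 ends within $m$ rounds.

Let $e\in J_i$ survive a scenario $F$. It was rejected in every round $i'<i$. So each $J_{i'}-F$ contains a path between its endpoints with at most $\alpha$ edges, each of weight at least $W(e)$. Together with $e$ itself, these are $i$ edge-disjoint paths of resistance at most $\alpha/W(e)$. Sending $1/i$ units of flow along each shows that

$$W(e)R_{G-F}(e)\le\alpha/i. \tag{3}$$

Fix $F$. If $p_e<1$, then (3) gives $(W(e)/p_e)\,b_eb_e^T\preceq L_{G-F}/\kappa$. If $p_e=1$, the term of $e$ is deterministic, and we split it into $\lceil\kappa\rceil$ equal terms that obey the same bound. By Theorem 2, inequality (2) fails for $F$ with probability at most $2n^{1-6\ell}$. By Lemma 3, it holds for all scenarios at once with probability at least $1-2n^{1-4\ell}\ge1-n^{-2}$.

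By Lemma 2, the expected number of edges kept is at most

$$2\ell^29^\ell n\sum_{i=1}^m\frac{\kappa\alpha}{i}=O(\ell^39^\ell n\log^4n/\epsilon^2).$$

The size exceeds four times its expectation with probability at most $1/4$. So both guarantees hold with probability at least $1/2$. Each test in Algorithm 1 takes one breadth-first search per listed edge set. □

### 3.2. Algorithm for Shared Risks

In the *$(k,f)$ shared-risk model*, where $k,f\ge1$, each edge $e$ has a list $S_e$ of at most $k$ resources from an unlimited supply. A set $F$ of at most $f$ resources fails and kills the edges whose lists meet it. Put

$$p=\frac{k}{f+k},\qquad \rho=\frac1{p^k(1-p)^f}=\Theta\!\left(\sqrt{\min\{f,k\}}\binom{f+k}{k}\right),$$

where the estimate follows from Stirling's formula.

**Theorem 3.** *In the $(k,f)$ shared-risk model, for every $\epsilon\in(0,1)$, every graph has an FT $(1\pm\epsilon)$-spectral sparsifier with $O(\rho n/\epsilon^2)$ edges. It can be constructed in randomized polynomial time.*

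A union bound over scenarios would cost logarithmic factors. We avoid it by reducing all scenarios to one instance of the following extension of Batson et al. (2012).

**Theorem 4** (Cohen et al., 2016). *Let $U$ be a real matrix with $\|U\|\le1$ and $\operatorname{tr}(U^TU)\le r$, where $r\ge1$. For $\delta\in(0,1)$, one can find in polynomial time a nonnegative diagonal matrix $\Lambda$ with $O(r/\delta^2)$ nonzero entries such that $\|U^T(\Lambda-I)U\|\le\delta$.*

Pad every list to length exactly $k$ with dummy resources, and ignore resources that appear in no list. Let $A$ be the $m\times n$ matrix with rows $\sqrt{W(e)}\,b_e^T$. For a resource set $X$, let $D_X$ be the diagonal 0/1 matrix selecting the edges with $S_e\subseteq X$. Let $\Pi_X$ be the orthogonal projection onto the column space of $D_XA$. Let $X$ contain each resource independently with probability $p$, and define

$$\Gamma=\rho\,\mathbb E[\Pi_X].$$

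Each $\Pi_X$ has rank at most $n$, so $\operatorname{tr}\Gamma\le\rho n$. Write $\bar F$ for the complement of $F$.

**Lemma 4.** *If $|F|\le f$ and $y=D_{\bar F}Ax$ for some $x\in\mathbb R^n$, then $yy^T\preceq\|y\|^2\,\Gamma$.*

*Proof.* Let $\chi$ be the indicator of $X\cap F=\emptyset$, and let $\theta=p^k(1-p)^{|F|}\ge1/\rho$. Comparing diagonal entries gives $\mathbb E[\chi D_X]=\theta D_{\bar F}$. Hence

$$\mathbb E[\chi D_XAx]=\theta y,\qquad \mathbb E\big[\chi\|D_XAx\|^2\big]=\theta\|y\|^2.$$

For any $z\in\mathbb R^m$, the Cauchy–Schwarz inequality now gives

$$\theta^2\langle y,z\rangle^2=\big(\mathbb E[\chi\langle D_XAx,\Pi_Xz\rangle]\big)^2\le\theta\|y\|^2\,\mathbb E\|\Pi_Xz\|^2=\frac{\theta}{\rho}\|y\|^2\,z^T\Gamma z.$$

Divide by $\theta^2$ and use $\theta\rho\ge1$. □

*Proof of Theorem 3.* If $\rho>m$, keep every edge. Otherwise, average $O(\rho^2m^4\log n)$ independent copies of $\Pi_X$ to obtain $\bar\Pi$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ every entry of $\bar\Pi$ is within $1/(\rho m^2)$ of its mean. Then $\hat\Gamma=\rho\bar\Pi+I/m$ is positive definite and satisfies $\Gamma\preceq\hat\Gamma\preceq\Gamma+2I/m$.

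Let $M=(I+\hat\Gamma^{-1})^{-1}$. Then $\|M\|\le1$ and $\operatorname{tr}M\le\operatorname{tr}\Gamma+2$. Apply Theorem 4 to $U=M^{1/2}$ with $\delta=\epsilon/2$. Give edge $e$ the weight $\Lambda_{ee}W(e)$ in $H$. This keeps $O(\rho n/\epsilon^2)$ edges.

Fix $F$ and $x$, and let $y=D_{\bar F}Ax$. Then $x^TL_{G-F}x=\|y\|^2$ and $x^TL_{H-F}x=y^T\Lambda y$. Lemma 4 implies $y^T\hat\Gamma^{-1}y\le\|y\|^2$. So $z=M^{-1/2}y$ satisfies $\|z\|^2\le2\|y\|^2$, and

$$|y^T(\Lambda-I)y|=|z^TM^{1/2}(\Lambda-I)M^{1/2}z|\le\epsilon\|y\|^2.\qquad\square$$

The proof uses no property of $A$. It therefore also selects rows for a least-squares problem from which any $f$ contributors may later withdraw their data.

The size is in fact $O((\operatorname{tr}\Gamma+1)/\epsilon^2)$, which can be smaller than stated. Suppose the vertices are colored and any $f$ colors may fail, so that $k=2$. Only vertices whose color lies in $X$ give nonzero columns of $D_XA$. Hence $\operatorname{tr}\Gamma\le\rho pn=O(fn)$, and $O(fn/\epsilon^2)$ edges suffice. This includes ordinary vertex faults.

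### 3.3. Using the Sparsifiers on a Changing Graph

Suppose the graph at time $t$ is $G_t=G-F_t$ for some scenario $F_t$. We maintain $H_t=H-F_t$ by the rule of Zhu et al. (2019): an edge of $H$ is present exactly when it is present in $G_t$. Each edge update takes constant time, and no weight changes. Since (2) holds for all scenarios at once, the sequence may be arbitrarily long and may be chosen with full knowledge of $H$.

## 4. FT Cut Sparsifiers and Lower Bounds

**Definition 3.** *A reweighted subgraph $H$ of $G$ is an **$\mathcal M$-FT $(1\pm\epsilon)$-cut sparsifier** if, in every scenario $F$, the weight of each cut in $H-F$ is within a factor $1\pm\epsilon$ of its weight in $G-F$.*

Every spectral sparsifier is a cut sparsifier. So the upper bounds above and the lower bounds below apply to both notions.

**Theorem 5.** *Let $\mathcal M$ have chain length $\ell\le\infty$, and let $0<\epsilon\le1/8$. For every $n\ge2$ there is a weighted typed graph on $n$ vertices whose $\mathcal M$-FT $(1\pm\epsilon)$-cut sparsifiers all have $\Omega(\min\{n^2,\ell n/\epsilon^2\})$ edges.*

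*Proof.* We use bipartite blocks of size about $1/\epsilon^2$, as in Andoni et al. (2016), and stack them along a chain.

**The graph.** Let

$$d=\min\{\lfloor1/(64\epsilon^2)\rfloor,\lfloor n/2\rfloor\},\quad b=\lfloor n/(2d)\rfloor,\quad r=\min\{\ell,b\},\quad\eta=\epsilon/(4n^4).$$

Take a chain $(t_i,F_i)_{i\le r}$. Form $b$ left groups and $b$ right groups of $d$ vertices each. Layer $i$ joins left group $a$ completely to right group $a+i\bmod b$, for every $a$. Its edges have type $t_i$ and weight $\eta^i$. The layers are edge-disjoint, and each consists of $b$ vertex-disjoint blocks $K_{d,d}$.

**Isolating a block.** Let $H$ be an FT cut sparsifier. Scenario $F_j$ spares layer $j$ and kills all earlier layers, so $G-F_j$ has total weight at most $n^2\eta^j/4$. Every edge lies in some cut. Hence every edge of $H$ in layer $j$ has weight at most $n^2\eta^j$. It follows that the layers after $i$ have total weight at most $n^4\eta^{i+1}=\epsilon\eta^i/4$, in both $G$ and $H$.

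Fix a block of layer $i$ and a subset $S$ of its vertices. Let $c_G(S)$ and $c_H(S)$ be the weights of the block's edges leaving $S$, divided by $\eta^i$. No other edge of layer $i$ leaves $S$. The guarantee in scenario $F_i$ therefore gives

$$|c_H(S)-c_G(S)|\le\epsilon\,c_G(S)+\epsilon/2. \tag{4}$$

**Each block keeps half its edges.** Let $\Delta$ be the $d\times d$ matrix of the block's weights in $H$ minus its weights in $G$, divided by $\eta^i$. Sign vectors $x,y\in\{\pm1\}^d$ on the two sides define a cut of the block. Apply (4) to the cuts defined by $(x,y)$ and $(x,-y)$. Their values in $G$ sum to $d^2$, and their errors differ by $x^T\Delta y$. So

$$|x^T\Delta y|\le\epsilon d^2+\epsilon\le2\epsilon d^2.$$

Suppose $H$ omits $z_u$ edges in row $u$, with $\sum_uz_u\ge d^2/2$. Row $u$ of $\Delta$ has Euclidean norm at least $\sqrt{z_u}\ge z_u/\sqrt d$. For uniformly random $y$, Khintchine's inequality gives $\mathbb E|\langle v,y\rangle|\ge\|v\|/\sqrt3$ for every $v$. Thus

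$$\max_{x,y}x^T\Delta y\ge\mathbb E\|\Delta y\|_1\ge\frac{d^{3/2}}{2\sqrt3}.$$

This forces $d\ge1/(48\epsilon^2)$, a contradiction.

So $H$ has at least $rbd^2/2$ edges. Note that $bd\ge n/4$. If $r=b$, the count is $\Omega(n^2)$. Otherwise $r=\ell$ and $b\ge2$. Then $d\ge1/(128\epsilon^2)$, and the count is $\Omega(\ell n/\epsilon^2)$. □

**Corollary 1.** *Let $s(n,\epsilon)$ be the worst-case optimal size of an FT spectral or cut sparsifier over weighted typed graphs on $n$ vertices, where $0<\epsilon\le1/8$.*

1. *Fix the model and $\epsilon$. If the chain length is finite, then $s=O(n\log^4n)$. If it is infinite, then $s=\Theta(n^2)$.*
2. *In the $(k,f)$ shared-risk model with $k$ or $f$ fixed, $s=\Theta\big(\min\{n^2,\binom{f+k}{k}n/\epsilon^2\}\big)$.*

*Proof.* Part 1 combines Theorems 1 and 5. For part 2, take $f+k$ resources, list their $k$-subsets in any order, and pair each with the failure of its complement. This is a chain of length $\binom{f+k}k$. Apply Theorems 3 and 5. □

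For shared risks, the cost of fault tolerance is close to linear in the chain length. For general models it can be exponential.

**Theorem 6.** *For every sufficiently large $\ell$, there is a model of chain length at most $\ell$ with the following property. For every $n\ge2^\ell$, some unweighted typed graph on $n$ vertices has $2^{\Omega(\ell)}n$ edges, and every FT $(1\pm\epsilon)$-cut sparsifier of it with $\epsilon<1$ keeps them all.*

*Proof.* Let $N=\lfloor2^{\ell/70}\rfloor$, and consider a random graph on $N$ vertices with edge probability $N^{-1/2}$. The probability that some $v\le N^{0.1}$ vertices span at least $3v$ edges is at most

$$\sum_{1\le v\le N^{0.1}}N^v\binom{\binom v2}{3v}N^{-3v/2}\le\sum_{1\le v\le N^{0.1}}(v^3N^{-1/2})^v=o(1).$$

Fix an outcome $Q$ with no such vertex set and with at least $N^{3/2}/4$ edges.

The types are the edges of $Q$. For each edge $g$, independently choose a uniformly random cut, conditioned on $g$ crossing it. Let scenario $F_g$ consist of the other edges crossing that cut. Then $g$ is the only edge of this cut in $Q-F_g$, so every FT cut sparsifier keeps $g$.

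Let $r=\lceil30\log N\rceil$. In a chain, the types are distinct and so are the scenarios. A chain of length $2r$ therefore gives $r$ edges that all cross $r$ of the independently chosen cuts.

Any $r$ edges of $Q$ touch more than $r/3$ vertices, because $2r\le N^{0.1}$. So they contain a forest with at least $r/6$ edges. The edges of a forest cross an unconditioned random cut independently, and our conditioning at most doubles probabilities. Thus all $r$ edges cross a given one of our cuts with probability at most $2^{1-r/6}$. A chain of length $2r$ exists with probability at most

$$N^{4r}\big(2^{1-r/6}\big)^r\le(2/N)^r<1.$$

Some choice of cuts therefore gives chain length less than $2r\le\ell$.

Now take $\lfloor n/N\rfloor$ disjoint copies of $Q$ with the same types, and add isolated vertices. Every edge is still needed, and there are at least $n\sqrt N/8$ edges. □

## 5. Stability Bounds for Subsequent Tasks

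Once (2) holds, guarantees proved for static sparsifiers, such as those of Sadhanala et al. (2016), apply at every time step. We give one such bound for problem (1).

Write $L=L_{G_t}$ and $\tilde L=L_{H_t}$, and let $\hat\beta$ and $\tilde\beta$ be the corresponding solutions. Their difference $u=\tilde\beta-\hat\beta$ satisfies $(I+\lambda\tilde L)u=\lambda(L-\tilde L)\hat\beta$. Multiplying by $u^T$ and using (2) gives

$$\|u\|^2+\lambda(1-\epsilon)\,u^TLu\le\lambda\epsilon\sqrt{u^TLu}\,\sqrt{\hat\beta^TL\hat\beta}.$$

Maximizing over the value of $u^TLu$ yields

$$\|\tilde\beta-\hat\beta\|^2\le\frac{\epsilon^2}{4(1-\epsilon)}\,\lambda\,\hat\beta^TL_{G_t}\hat\beta.$$

One subgraph $H$ gives this bound for all times, all observations and all $\lambda\ge0$.

## 6. Conclusion and Future Work

A failure model admits nearly linear FT sparsifiers for all weighted typed graphs exactly when its chain length is finite. Up to logarithmic factors, the cost of fault tolerance lies between linear and exponential in that length, and both extremes occur.

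Three questions remain open. The first is whether the logarithms in Theorem 1 can be removed, as they are for shared risks. The second is whether the factor $\sqrt{\min\{f,k\}}$ in Theorem 3 is needed. The third concerns unweighted graphs. Theorem 5 uses weights of exponential range, so the boundary for unweighted graphs may lie elsewhere, and we have not determined it.
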